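# A Pairwise Marginal Property for Broadcast Channels with Heterogeneous Blocklength Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of a broadcast channel depends only on its marginal channels, but the finite blocklength region under a joint error constraint does not. We show that the *pairwise* marginals take over this role. We consider memoryless channels without feedback, with any fixed number of receivers and heterogeneous blocklengths up to $n$, under a moment condition that holds for finite output alphabets and for power-constrained Gaussian marginals. Two such channels with equal pairwise marginals have equal second-order regions. The proof needs no formula for these regions. For finite channels with positive transition probabilities and equal pairwise marginals, any code can be moved from one channel to the other at a cost of $\delta$ in error probability and $O(\log(2/\delta))$ nats, independently of $n$. With private messages and a fixed error probability, the cost is $O(\log n)$. Conversely, changing a pairwise marginal while keeping the single marginals moves the region by at least order $\sqrt n$ for suitable blocklengths and feasible codeword sets. We prove this for additive noise with Gaussian marginals, and for finite channels whose marginals are connected and have no redundant outputs.

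## I. Introduction

Low-latency services use short codewords and tolerate a small, fixed error probability. Their limits are the subject of finite blocklength analysis [1], which has been carried over to broadcast channels [2], [3] and to receivers with different decoding deadlines [4]–[6].

A basic tool of the asymptotic theory is the same marginal property (SMP): the capacity region does not depend on how the outputs of the receivers are coupled [7, Lemma 5.1]. It underlies Sato's outer bound [8] and the identification of stochastic with physical degradedness. Mross, Lin and Jorswieck [5] pointed out that its proof breaks down when the probability that some receiver errs is held fixed. They showed instead that the region of one coupling at error $\epsilon$ lies in the region of any other at error $2\epsilon$. For $K$ receivers, the same union bound gives $K\epsilon$. Recently, Tan [9] determined the second-order region along the curved capacity boundary for two receivers with jointly Gaussian noise, unequal gains and a common blocklength. That region does depend on the noise correlation.

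These results leave open which features of the coupling matter in general. Where a normal approximation is available, only covariances appear in it. For a general broadcast channel no such approximation is known, and the errors of an optimal code could depend on the noise in a complicated way. To our knowledge, the union bound has been the only general comparison at the second-order scale.

We answer the question through the following results.

- **Pairwise marginals suffice.** Under the moment condition (2) below, channels with equal pairwise marginals have equal second-order regions (Theorem 1 and Corollary 1). This holds for arbitrary blocklength constraints and message demands, and also for separate encoders.
- **For positive finite channels the loss is logarithmic.** A back-off of $O(\log(2/\delta))$ nats, independent of the blocklengths, keeps the additional error below $\delta$. Polylogarithmic bounds hold whenever no receiver's noise is predictable from the other outputs (Theorems 2 and 3).
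- **Every pairwise marginal matters.** For Gaussian marginals with additive noise, and for connected finite marginals without redundant outputs, two couplings are equivalent up to $o(\sqrt n)$ for all feasible sets and blocklengths *if and only if* their pairwise marginals agree (Theorem 4 and Corollary 2).

The closest mathematical precedent is the invariance principle for low-influence functions [10], in particular Mossel's version for several correlated sequences [11]. Our unpredictability condition is his correlation condition. Theorem 1 applies Lindeberg's replacement method with a soft minimum, as in [12], to the posteriors of an arbitrary code. Theorem 2 rests on a new invariance inequality with an exponential tail, a nonlinear relative of Zaitsev's bound for sums [13]. One of its steps is the entropy argument of [14]. We also use the Verdú–Han bound [15], message grouping in the spirit of Willems [16], blowing-up and types [17], and hypercontractivity [18]. Kosut and Kliewer [19] used transformations of arbitrary codes, in place of a capacity formula, to study strong converses.

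Section II describes the model. Section III establishes the pairwise marginal property, and Section IV sharpens it. Section V compares regions at equal error probability and gives the converse. Section VI contains two examples. The proofs are in the Appendix.

## II. Preliminaries and System Model

### A. Notation

Logarithms are natural, $[N]=\{1,\dots,N\}$, and all alphabets are standard Borel spaces. The symbol $C$ denotes an absolute constant and $C_K$ a constant depending only on $K$. Both may change from line to line. A function of a sequence has *differences at most $L$* if changing one symbol changes its value by at most $L$.

### B. System Model

A channel $W(\cdot|x)$ maps $x\in\mathcal X$ to outputs $(Y_1,\dots,Y_K)$, where $K\ge2$. It is memoryless and is used without feedback. Its single and pairwise marginals are $W_k$ and $W_{kl}$. Receiver $k$ observes the first $n_k$ of its outputs, and $n=\max_k n_k$. The blocklengths need not be ordered.

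There are finitely many independent messages $M_j$, uniform on $[\mathsf M_j]$, and $M$ denotes their tuple. Receiver $k$ demands $A_k=(M_j)_{j\in\mathcal D_k}$, where $\mathcal D_k\neq\emptyset$. We put $\mathsf D=\sum_k|\mathcal D_k|$. *Private messages* means $A_k=M_k$.

**Definition 1.** A *code* consists of a possibly random encoder $f$ from message tuples to a feasible set $\mathcal F\subseteq\mathcal X^n$, and decoders $\hat A_k=\hat A_k(Y_k^{n_k})$. Its *error* is
$$\Pr[\hat A_k\ne A_k\text{ for some }k].\tag{1}$$

**Definition 2.** A *$t$-subcode* has message sizes $\lceil \mathsf M_je^{-t}\rceil$ and an encoder of the form $f(\pi_1(m_1),\pi_2(m_2),\dots)$, where $\pi_j$ maps the new values of message $j$ to old ones. Its decoders may be new.

A subcode inherits any superposition structure, per-codeword power constraints and separation between transmitters. Since $x$ may be a tuple of inputs, statements about subcodes also apply to interference networks.

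We assume throughout that $W_k(\cdot|x)$ has a density $w_k(\cdot|x)$ with respect to a probability measure $Q_k$, and that
$$\frac1n\sum_{i=1}^n\int w_k(y|x_i)^2\,Q_k(dy)\le\mathsf T\qquad\text{for all }k\text{ and all }x^n\in\mathcal F.\tag{2}$$
Each integral is at least $1$. Two classes are of special interest.

- *Finite channels* have finite alphabets, and every feasible set is called admissible. Uniform $Q_k$ give $\mathsf T=\max_k|\mathcal Y_k|$. The channel is *$\alpha$-positive* if $W(y_1,\dots,y_K|x)\ge\alpha>0$ for all arguments.
- *Gaussian-marginal channels* have $Y_k=\sqrt{h_k}\,x+Z_k$ with $h_k>0$. The noise vector is independent of the input and has $\mathcal N(0,1)$ marginals, but its joint law is arbitrary. The admissible feasible sets are the subsets of $\{\|x^n\|^2\le n\mathsf P\}$, for a fixed $\mathsf P>0$. With standard Cauchy $Q_k$, the integral in (2) equals $\frac{\sqrt\pi}{2}(\frac32+h_kx_i^2)$. Hence $\mathsf T=2+\mathsf P\max_kh_k$ works.

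The second class covers both power constraints of [5].

## III. A Pairwise Marginal Property

### A. Channels with the Same Marginals

As in [5], $\mathcal W_{\rm SM}(W)$ is the set of channels with the same single marginals as $W$. For $V\in\mathcal W_{\rm SM}(W)$, the *pairwise discrepancy* $\theta$ is the least number such that
$$\left|\int\phi(y_k)\psi(y_l)\,d\big(W(\cdot|x)-V(\cdot|x)\big)\right|\le\theta\sqrt{\mathrm{Var}[\phi(Y_k)|x]\,\mathrm{Var}[\psi(Y_l)|x]}\tag{3}$$
for all $x$, all $k\ne l$ and all square-integrable $\phi,\psi$. We have $0\le\theta\le2$, and $\theta=0$ exactly when all pairwise marginals agree.

### B. Transfer Between Arbitrary Couplings

**Theorem 1.** *Assume (2). Let $V\in\mathcal W_{\rm SM}(W)$, $\delta\in(0,1)$ and $\lambda=\log(2K\mathsf T)$. Every code with error at most $\epsilon$ on $W$ has a $t$-subcode with error at most $\epsilon+\delta$ on $V$, where*
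$$t=C\sqrt{\frac{\theta n\lambda^3}{\delta}}+C\left(\frac{n\lambda^5}{\delta}\right)^{1/3}+2\log\frac{3\mathsf D}{\delta}.\tag{4}$$

*Proof:* Appendix B. ∎

Fix rates $R_j$, and sequences of blocklength constraints and feasible sets indexed by $n$. The *second-order region* is the set of vectors $(L_j)$ for which there are codes with error at most $\epsilon+o(1)$ and
$$\log\mathsf M_j\ge nR_j+\sqrt n\,L_j-o(\sqrt n)\quad\text{for all }j.$$

**Corollary 1 (Pairwise Marginal Property).** *Let $K$, the demands and the constant $\mathsf T$ in (2) be fixed. Channels with equal pairwise marginals have equal second-order regions, for all rates and all $\epsilon$. This remains true within any class of codes that is closed under taking subcodes.*

*Proof:* With $\theta=0$ and $\delta=n^{-1/4}$, (4) gives $t=O(n^{5/12})$. Apply Theorem 1 in both directions. ∎

*Remark 1.* The number of receivers may grow. If $\theta=0$, $\mathsf T$ is fixed and $\log\mathsf D=o(n^{1/10})$, then (4) is $o(\sqrt n)$ for some $\delta\to0$. The union bound is vacuous as soon as $K\ge1/\epsilon$.

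## IV. Improved Transfer Under Private Noise

### A. Private Noise

Let $Y_{-k}$ denote the outputs of all receivers except $k$ in one channel use.

**Definition 3.** A law of $(Y_1,\dots,Y_K)$ has *$\eta$-private noise*, $0<\eta\le1$, if
$$\mathbb E\big[\mathrm{Var}[\psi(Y_k)\,|\,Y_{-k}]\big]\ge\eta\,\mathrm{Var}[\psi(Y_k)]\tag{5}$$
for all $k$ and all square-integrable $\psi$. A channel has $\eta$-private noise if every $W(\cdot|x)$ does.

The left side of (5) equals $\min_g\mathbb E[(\psi(Y_k)-g(Y_{-k}))^2]$, so it is concave in the law. The condition holds in the following cases.

- Conditionally independent outputs have $\eta=1$.
- An $\alpha$-positive channel has $\eta=\alpha$, because it dominates $\alpha$ times the product of its marginals.
- A Gaussian-marginal channel has $\eta$-private noise if $Z=Z'+\sqrt\eta\,N$, with $N$ a standard normal vector independent of $Z'$. Indeed, the Gaussian pair $(Z_k',Z_k)$ has maximal correlation $\sqrt{1-\eta}$. This includes every nonsingular jointly Gaussian noise.

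### B. Logarithmic Back-Off

For $\delta\in(0,1)$, put
$$\mathsf L=\begin{cases}\log(e/\alpha)&\text{if }W\text{ is }\alpha\text{-positive},\\ \log(4nK\mathsf T/\delta)&\text{otherwise},\end{cases}\tag{6}$$
$$\xi=\begin{cases}\eta^{-1}&\text{if both }W\text{ and }V\text{ have }\eta\text{-private noise},\\ \eta^{-1}\log(4n/\delta)&\text{if only one of them does}.\end{cases}\tag{7}$$

**Theorem 2.** *Assume (2). Let $V\in\mathcal W_{\rm SM}(W)$, and let at least one of $W,V$ have $\eta$-private noise. Every code with error at most $\epsilon$ on $W$ has a $t$-subcode with error at most $\epsilon+3\delta+C_K\xi\theta$ on $V$, where*
$$t=C_K\,\mathsf L\,\xi\log\frac{2\xi\mathsf D}{\delta}.\tag{8}$$

For two $\alpha$-positive channels with equal pairwise marginals, the blocklengths disappear from the statement, and $t=O(\log(2/\delta))$. Section VI-B shows that this order cannot be improved. The key to the theorem is the following inequality.

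**Lemma 1.** *For $i\in[n]$, let $\mu_i$ and $\nu_i$ be laws on $\mathcal Y_1\times\dots\times\mathcal Y_K$ with equal single marginals and pairwise discrepancy at most $\theta$. Suppose that all $\mu_i$, or all $\nu_i$, or both families have $\eta$-private noise, and define $\xi$ accordingly by (7). Let $F_k:\mathcal Y_k^n\to\mathbb R$ have differences at most $1$. Then the products $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$ satisfy*
$$\nu\Big(\min_kF_k\ge-C_K\,\xi\log\frac{2\xi}{\delta}\Big)\ge\mu\Big(\min_kF_k\ge0\Big)-\delta-C_K\xi\theta.\tag{9}$$

Lemma 1 and Theorem 2 are proved in Appendices C and D. The argument has four steps.

- Each decoder is replaced by a threshold test on a score with bounded differences.
- We move from $W$ to $V$ along a straight line. When $\theta=0$, the derivative of the success probability contains only products of at least three single-symbol sensitivities.
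- Two of the three factors are summed over time by an entropy inequality, which removes $n$. The third is bounded by the derivative of the success probability in the threshold. Lowering the threshold at a logarithmic speed therefore offsets the change of channel.
- Random thinning of the message sets turns the resulting list decoders into ordinary ones.

## V. Properties of the Regions at Equal Error Probability

In this section the messages are private and $\epsilon\in(0,1)$ is fixed. The channels $W$ and $V\in\mathcal W_{\rm SM}(W)$ are both finite or both Gaussian-marginal.

**Definition 4.** The distance $\mathsf d_n(W,V)$ is the infimum of all $t\ge0$ with the following property. For all blocklength constraints with maximum $n$ and every admissible feasible set, if sizes $(\mathsf M_k)$ are achievable with error at most $\epsilon$ on either channel, then the sizes $(\lceil\mathsf M_ke^{-t}\rceil)$ are achievable with error at most $\epsilon$ on the other.

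### A. Upper Bounds

**Theorem 3.** *The following bounds hold as $n\to\infty$.*

1. *If $\theta=0$, then $\mathsf d_n(W,V)=O(n^{3/8}\log n)$.*
2. *If $\theta=0$ and some channel with the same pairwise marginals has private noise, then $\mathsf d_n(W,V)=O(\log^3n)$. If $\theta=0$ and both $W$ and $V$ have private noise, then $\mathsf d_n(W,V)=O(\log^2n)$.*
3. *If $W$ and $V$ are $\alpha$-positive, then $\mathsf d_n(W,V)=O(\theta\sqrt n+\log n)$, with a constant depending only on $K$, $\alpha$ and $\epsilon$.*

*Proof:* Appendix E. ∎

### B. Necessity of the Pairwise Marginals

A marginal $W_k$ is *connected* if the graph joining two inputs whenever their output laws are not mutually singular is connected. A finite marginal is *reduced* if the vectors $(W_k(y|x))_{x\in\mathcal X}$, $y\in\mathcal Y_k$, are nonzero and pairwise non-proportional. The second condition excludes redundant outputs, which no posterior can distinguish.

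**Theorem 4.** *Let $W$ and $V\in\mathcal W_{\rm SM}(W)$ be Gaussian-marginal, or finite with connected and reduced marginals. If $\theta>0$, then*
$$\liminf_{n\to\infty}\frac{\mathsf d_n(W,V)}{\sqrt n}>0.$$
*If both channels are also $\alpha$-positive, the limit inferior is at least $c\,\theta$, where $c>0$ depends only on the marginals, $\alpha$ and $\epsilon$.*

*Proof:* Appendix F. ∎

Theorems 3 and 4 together give the characterization.

**Corollary 2.** *For the channel classes in Theorem 4, $\mathsf d_n(W,V)=o(\sqrt n)$ if and only if all pairwise marginals agree. For $\alpha$-positive channels with reduced marginals, $\mathsf d_n(W,V)$ is $O(\log n)$ if they agree and $\Theta(\sqrt n)$ otherwise.*

*Remark 2.* For two receivers, the pairwise marginal is the whole channel. In these classes, no coupling can therefore stand in for a different one uniformly over feasible sets, not even a physically degraded one. A particular feasible set may be less sensitive. In the formula of [9] for the full power ball, with $h_1<h_2$, the correlations $\rho$ and $2\sqrt{h_1/h_2}-\rho$ give the same second-order region whenever both lie in $[-1,1]$.

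## VI. Examples

### A. Pairwise Independent Noise

Let $K=3$ and $Z_k=B_k|N_k|$. Here $N_1,N_2,N_3$ are standard normal, $B_1,B_2$ are uniform signs, all five are independent, and $B_3=B_1B_2$. The $Z_k$ are pairwise independent standard normal variables, but $Z_1Z_2Z_3>0$ almost surely. Over $n$ uses, the total variation distance from independent noise is $1-2^{-n}$.

Theorem 3 nevertheless shows that the regions for this noise and for independent noise differ by $O(\log^3n)$ nats. There is no such invariance for arbitrary events. The three events $\{\prod_iZ_{k,i}>0\}$ occur together with probability $1/4$ under one law and $1/8$ under the other, for every $n$.

### B. The Logarithm in Theorem 2 Is Necessary

Let three receivers demand one common message over $Y_k=x\oplus Z_k$, all with blocklength $n$. Put $p=10^{-4}$. Each noise pattern has the following probability.

| Weight of the pattern | $0$ | $1$ or $3$ | $2$ |
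|---|---|---|---|
| $W$ | $1-10p$ | $p$ | $2p$ |
| $V$ | $1-11p$ | $2p$ | $p$ |

The difference is $p(-1)^{z_1+z_2+z_3}$, so $\theta=0$. Uncoded transmission of $2^n$ messages succeeds on $W$ with probability $2\delta:=(1-10p)^n$.

Let $f_k\ge0$ satisfy $f_k(0)^3+f_k(1)^3=1$, and put $s=\max_kf_k(1)$. Then
$$\mathbb E_V\prod_kf_k(Z_k)\le(1-11p)\Big(1-\frac{s^3}{3}\Big)+11ps\le1-10.5p.$$
Applying this one coordinate at a time gives $\mathbb E_V\prod_kf_k(Z_k^n)\le(1-10.5p)^n\prod_k\|f_k\|_{\ell^3}$ for all $f_k\ge0$ on $\{0,1\}^n$. By Hölder's inequality, a code with $\mathsf M\ge2^ne^{-t}$ messages and decoding sets $D_{k,m}$ succeeds on $V$ with probability at most
$$\frac{(1-10.5p)^n}{\mathsf M}\sum_m\prod_k|D_{k,m}|^{1/3}\le e^t(1-10.5p)^n.$$
Keeping the additional error at most $\delta$ thus requires
$$t\ge n\log\frac{1-10p}{1-10.5p}-\log2\ge\frac1{20}\log\frac1{2\delta}-\log2.$$
In this example the error tends to one. It does not show that the term $\log n$ in Theorem 3 is needed at fixed $\epsilon$.

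## VII. Conclusion

Under condition (2), the pairwise marginals determine the second-order region of a memoryless broadcast channel, just as the single marginals determine its capacity region. For Gaussian-marginal channels, and for finite channels with connected and reduced marginals, none of this information can be dropped if all feasible sets are to be covered. These results compare regions without computing them. We do not know whether a polylogarithmic bound holds without any private noise assumption, or whether $O(\log n)$ can be improved to $O(1)$ for positive channels at fixed $\epsilon$.

## Appendix

### A. Codes and Scores

Fix a code. A *score* for receiver $k$ is a function $F_k(a,y^{n_k})$ with $\sum_ae^{F_k(a,y^{n_k})}\le1$. We also write $F_k$ for its value at $(A_k,Y_k^{n_k})$, and we put $F_{\min}=\min_kF_k$.

**Lemma 2.** *Let the code have error at most $\epsilon$ on $W$.*

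*(a) The log-posteriors $F_k=\log P(A_k|Y_k^{n_k})$ satisfy $\Pr_W[F_{\min}<-\gamma]\le\epsilon+Ke^{-\gamma}$.*

*(b) There are scores with differences at most $4\mathsf L$ in $y^{n_k}$ such that $\Pr_W[F_{\min}<-\log(2K/\delta)]\le\epsilon+\delta$.*

*Proof:* Given $Y_k^{n_k}$, the estimate $\hat A_k$ is correct with probability $P(\hat A_k|Y_k^{n_k})$. Hence
$$\Pr[\hat A_k=A_k,\ F_k<-\gamma]\le e^{-\gamma},\tag{10}$$
and a union bound gives (a). For an $\alpha$-positive channel, the log-posteriors have differences at most $2\log(1/\alpha)$, which gives (b).

Otherwise let $B=4nK\mathsf T/\delta$ and $T(x)=\int w_k(\cdot|x)^2dQ_k$. Put
$$d(x)=\int(w_k(\cdot|x)-B)_+\,dQ_k\le\min\{1,T(x)/B\},$$
$$\tilde w_k(y|x)=(1-B^{-1})\big(\min\{w_k(y|x),B\}+d(x)\big)+B^{-1}.$$
Then $\tilde w_k(\cdot|x)$ is a probability density with values in $[B^{-1},B]$. Its total variation distance from $w_k(\cdot|x)$ is at most $d(x)+B^{-1}\le2T(x)/B$.

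Let $F_k$ be the log-posterior computed for $\tilde w_k$. It has differences at most $4\log B$, and it satisfies (10) under $\tilde w_k$. By (2), returning to the true channel adds at most $2n\mathsf T/B=\delta/(2K)$ to that probability. A union bound with $\gamma=\log(2K/\delta)$ gives (b). ∎

**Lemma 3.** *Fix any scores, any channel $V$ and $s,t\ge0$.*

*(a) Some $t$-subcode has error at most $\Pr_V[F_{\min}<-s]+\mathsf De^{s-t}$ on $V$.*

*(b) Suppose that a set $\mathcal G$ contains at least a fraction $\delta$ of all message tuples, and that $\Pr_V[F_{\min}<-s\,|\,M=m]\le\epsilon'$ for $m\in\mathcal G$. Then for each integer $N\ge1$ there is a code in the same feasible set, with sizes $\lceil\mathsf M_je^{-t}\rceil$, whose error on $V$ is at most $\epsilon'+(1-\delta)^N+N\mathsf De^{s-t}$.*

*Proof:* Give each new value $m_j$ of message $j$ representatives $\pi_j(m_j,l)$, $l\in[N]$, all independent and uniform on $[\mathsf M_j]$.

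For (a), take $N=1$. The transmitted old tuple is then uniform. For (b), transmit the tuple $(\pi_j(m_j,l))_j$ for the first $l$ at which it lies in $\mathcal G$. There is no such $l$ with probability at most $(1-\delta)^N$, and in that case we use $l=1$.

Receiver $k$ lists the at most $e^s$ tuples $a$ with $F_k(a,Y_k^{n_k})\ge-s$. For each $j\in\mathcal D_k$, it looks for the unique new value that has a representative among the $j$th coordinates of the list.

The representatives of the values that were not sent are independent of the list. There are at most $N\mathsf M_je^{-t}$ of them, so one of them matches with probability at most $Ne^{s-t}$. Sum over the demands, and fix representatives that are no worse than the average. ∎

### B. Proof of Theorem 1

Let $F=(F_1,\dots,F_K)$ be the log-posteriors. For $0\le i\le n$, let $\mathbb E_i$ denote expectation when $V$ is used at times $1,\dots,i$ and $W$ afterwards. For each $k$, the law of $(M,X^n,Y_k^n)$ is the same under all $\mathbb E_i$.

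*1) Single-symbol increments.* For $i\le n_k$, let $Y'$ be $Y_k^{n_k}$ without its $i$th symbol, and put $F_k^{(i)}=\log P(A_k|Y')$. By Bayes' rule,
$$D_{k,i}:=F_k-F_k^{(i)}=\log\frac{p(Y_{k,i}|A_k,Y')}{p(Y_{k,i}|Y')},$$
with densities taken with respect to $Q_k$. For $i>n_k$, put $F_k^{(i)}=F_k$ and $D_{k,i}=0$.

Let $i\le n_k$. Integration over $Y_{k,i}$ shows that $\mathbb Ee^{-D_{k,i}}\le1$ and $\mathbb E[1/p(Y_{k,i}|Y')]\le1$. The density $p(\cdot|A_k,Y')$ is a conditional mean of $w_k(\cdot|X_i)$, so Jensen's inequality gives
$$\mathbb E\,p(Y_{k,i}|A_k,Y')\le T_{k,i}:=\mathbb E\int w_k(\cdot|X_i)^2dQ_k.$$
By Cauchy–Schwarz, $\mathbb Ee^{|D_{k,i}|/2}\le1+\sqrt{T_{k,i}}$.

Put $D_i=\max_k|D_{k,i}|$. Summing over $k$ and using (2) gives $\frac1n\sum_i\mathbb E_ie^{D_i/2}\le2K\mathsf T=e^\lambda$. Markov's inequality and integration of the tail now yield
$$\sum_i\mathbb E_iD_i^r\le Cn\lambda^r,\qquad r=2,3.\tag{11}$$
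The same bound holds with $\mathbb E_{i-1}$ in place of $\mathbb E_i$.

*2) A smooth test.* Let $\sigma>0$ and $\beta=\lambda/\sigma$. The function $m(z)=-\beta^{-1}\log\sum_ke^{-\beta z_k}$ lies between $\min_kz_k-\sigma$ and $\min_kz_k$. By direct differentiation, the absolute values of its partial derivatives of orders $1,2,3$ sum to at most $1$, $2\beta$ and $6\beta^2$, respectively.

Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Then $H(z)=\chi((m(z)+\gamma)/\sigma)$ satisfies
$$\mathbf 1(\min_kz_k\ge-\gamma)\le H(z)\le\mathbf 1(\min_kz_k\ge-\gamma-2\sigma).\tag{12}$$
The absolute values of its partial derivatives of order $r\in\{1,2,3\}$ sum to at most $C\lambda^{r-1}\sigma^{-r}$.

*3) Replacement.* Condition on $M$, $X^n$ and all outputs at times other than $i$. These variables have the same law under $\mathbb E_{i-1}$ and $\mathbb E_i$. The vector $F^{(i)}$ is now fixed, and $D_{k,i}$ is a function of $Y_{k,i}$ alone.

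Expand $H(F)$ to second order around $F^{(i)}$. The constant, linear and diagonal quadratic terms have the same mean under $W$ and $V$. The mixed terms are controlled by (3). Therefore
$$|\mathbb E_iH(F)-\mathbb E_{i-1}H(F)|\le\frac{C\theta\lambda}{\sigma^2}\mathbb E_iD_i^2+\frac{C\lambda^2}{\sigma^3}\big(\mathbb E_iD_i^3+\mathbb E_{i-1}D_i^3\big).$$
Summing over $i$ and using (11), (12) and Lemma 2(a), we obtain
$$\Pr\nolimits_V[F_{\min}<-\gamma-2\sigma]\le\epsilon+Ke^{-\gamma}+\frac{C\theta n\lambda^3}{\sigma^2}+\frac{Cn\lambda^5}{\sigma^3}.$$

Take $\gamma=\log(3\mathsf D/\delta)$. Take $\sigma$ to be a sufficiently large absolute multiple of $\sqrt{\theta n\lambda^3/\delta}+(n\lambda^5/\delta)^{1/3}$. The right side is then at most $\epsilon+2\delta/3$. Lemma 3(a) with $s=\gamma+2\sigma$ and $t=s+\gamma$ completes the proof. ∎

### C. Proof of Lemma 1

Let $\varphi(u)=1/(1+e^{-u})$. Then $0<\varphi'\le\varphi$ and $|\varphi''|\le\varphi'$. Put $f_k=\varphi(F_k+s)$ and $f_k'=\varphi'(F_k+s)$. Changing one symbol has two consequences:

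- $f_k$ and $f_k'$ change by a factor of at most $e$;
- $f_k$ changes by at most $2f_k'$.

For $r\in[0,1]$, let the outputs at time $i$ have law $(1-r)\mu_i+r\nu_i$, independently over time. Define
$$P(r,s)=\mathbb E\prod_kf_k.$$
By concavity, these laws have $\eta_r$-private noise. Here $\eta_r$ is $\eta$, $r\eta$ or $(1-r)\eta$, according as both families, only the $\nu_i$, or only the $\mu_i$ have $\eta$-private noise. We claim that, whenever $\eta_r>0$ and $\Lambda\ge0$,
$$|\partial_rP|\le\frac{C_K}{\eta_r}\big(\Lambda\,\partial_sP+e^{-\Lambda}+\theta\big).\tag{13}$$

*1) Conditioning.* At each time choose an independent uniform receiver $\kappa_i$. Let $S_i$ consist of $\kappa_i$ and the outputs of all other receivers at time $i$. Given $S=(S_i)_i$, all the $Y_{k,i}$ are independent, since only one of them is random at each time. By (5),
$$\mathrm{Var}[\psi(Y_{k,i})]\le\frac K{\eta_r}\,\mathbb E\big[\mathrm{Var}[\psi(Y_{k,i})|S_i]\big].\tag{14}$$
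Define
$$g_k=\mathbb E[f_k|S],\qquad g_k'=\mathbb E[f_k'|S],\qquad G=\prod_kg_k,\qquad\tau=\sum_k\frac{g_k'}{g_k}\le K.$$
Conditional independence gives $P=\mathbb EG$ and $\partial_sP=\mathbb E[\tau G]$.

*2) Expansion at one time.* Fix $i$, and let $S_{-i}$ be $S$ without $S_i$. Define $\bar g_k,\bar g_k',\bar G,\bar\tau$ as above, with $S_{-i}$ in place of $S$. By the first property of $f_k$ and $f_k'$, each barred quantity is within a factor $C_K$ of its unbarred version.

Let $\psi_{k,i}(b)$ be the mean of $f_k$ given $S_{-i}$ when its $i$th argument is set to $b$. Put $d_k=\psi_{k,i}/\bar g_k-1$. Under the marginal law of $Y_{k,i}$, the function $d_k$ has mean zero, and we call its variance $v_k$. Averaging the second property gives
$$\|d_k\|_\infty\le2\bar g_k'/\bar g_k\le2\min\{1,\bar\tau\}.\tag{15}$$

The contribution of time $i$ to $\partial_rP$ is
$$\mathbb E\Big[\bar G\int\prod_k\big(1+d_k(b_k)\big)\,(\nu_i-\mu_i)(db)\Big].$$
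Expand the product. Terms with at most one factor $d_k$ integrate to zero. A term with two factors is at most $\theta\sqrt{v_kv_l}$ in absolute value. For a term with three or more factors, use Cauchy–Schwarz on two of them and (15) on the rest. The contribution is therefore at most
$$C_K\,\mathbb E\Big[\bar G(\theta+\bar\tau)\sum_kv_k\Big]$$
in absolute value.

Apply (14) conditionally on $S_{-i}$, remove the bars and sum over $i$. This gives
$$|\partial_rP|\le\frac{C_K}{\eta_r}\,\mathbb E\Big[G(\theta+\tau)\sum_k\sum_i\chi_{k,i}\Big],\qquad\chi_{k,i}=\frac{\mathrm{Var}[\psi_{k,i}(Y_{k,i})|S]}{g_k^2}.\tag{16}$$

*3) Summation over time.* Fix $S$ and $k$. Let $\pi=\bigotimes_i\pi_i$ be the conditional law of $Y_k^n$, and let $d\tilde\pi=(f_k/g_k)\,d\pi$. The $i$th marginal $\tilde\pi_i$ has density $\psi_{k,i}/g_k\le e$ with respect to $\pi_i$.

On $[0,e]$ we have $u\log u-u+1\ge(u-1)^2/(2e)$. Relative entropy with respect to a product law is superadditive, and $f_k\le1$. Hence
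$$\sum_i\chi_{k,i}\le2e\sum_iD(\tilde\pi_i\|\pi_i)\le2e\,D(\tilde\pi\|\pi)\le2e\log\frac1{g_k}.$$
Thus (16) is at most $(C_K/\eta_r)\,\mathbb E[(\theta+\tau)G\log(1/G)]$.

For the term containing $\theta$, use $G\log(1/G)\le1$. For the term containing $\tau$, use $G\log(1/G)\le\Lambda G+e^{-\Lambda}$ and $\tau\le K$. This proves (13).

*4) Integration.* Follow a path $s(r)$ with $s'(r)=C_K\Lambda/\eta_r$, using the constant from (13). Along it,
$$\frac{d}{dr}P(r,s(r))\ge-\frac{C_K}{\eta_r}\big(e^{-\Lambda}+\theta\big).$$
If both families have private noise, integrate over $[0,1]$. Otherwise omit an interval of length $\delta/(4n)$ at the end where $\eta_r$ vanishes, and keep $s$ constant there. On that interval the product law changes by at most $\delta/4$ in total variation. In each case the integral of $1/\eta_r$ is $\xi$.

Starting from $s=\Lambda$, we obtain
$$P(1,\Lambda+C_K\xi\Lambda)\ge P(0,\Lambda)-C_K\xi(e^{-\Lambda}+\theta)-\delta/4.$$
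Moreover,
$$P(0,\Lambda)\ge\mu(\min_kF_k\ge0)-Ke^{-\Lambda},\qquad P(1,s)\le\nu(\min_kF_k\ge-s-\Lambda)+e^{-\Lambda}.$$
Choosing $\Lambda=\log(C_K\xi/\delta)$ with a sufficiently large constant gives (9). ∎

### D. Proof of Theorem 2

Take the scores from Lemma 2(b), and put $\gamma=\log(2K/\delta)$. Condition on $(M,X^n)$. Apply Lemma 1 to the functions $(F_k(A_k,\cdot)+\gamma)/(4\mathsf L)$, with $\mu_i=W(\cdot|X_i)$ and $\nu_i=V(\cdot|X_i)$. Averaging gives
$$\Pr\nolimits_V[F_{\min}<-s]\le\epsilon+2\delta+C_K\xi\theta,\qquad s=\gamma+C_K\mathsf L\,\xi\log(2\xi/\delta).$$
Now apply Lemma 3(a) with any $t\ge s+\log(\mathsf D/\delta)$. ∎

### E. Proof of Theorem 3

We first show how to remove a small excess error.

**Lemma 4.** *Let $n^{-1/2}\le\delta\le\min\{\epsilon,1-\epsilon\}/6$. Suppose that private message sizes $(\mathsf M_k)$ are achievable on a channel with error at most $\epsilon+\delta$. Then $(\lceil\mathsf M_ke^{-t}\rceil)$ are achievable on it with error at most $\epsilon$, where $t=O(\mathsf L\delta\sqrt n+\log n)$. The constant depends only on $K$ and $\epsilon$.*

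*Proof:* We use the following standard consequence of Harper's theorem [20]. If a subset of $\{0,1\}^n$ has density $a$, then the points outside it that are adjacent to it have density at least $c_0\min\{a,1-a\}/\sqrt n$, where $c_0>0$ is absolute.

Let $F$ have differences at most $L$ on any product of $n$ probability spaces, and put $q(s)=\Pr[F\ge-s]$. Then
$$q(s+L)\ge q(s)+\frac{c_0}{\sqrt n}\,q(s)(1-q(s)).\tag{17}$$
To see this, draw two independent samples, and choose each coordinate from one of them according to a uniform point of $\{0,1\}^n$. Given the samples, the event $F\ge-s$ is a subset of the cube, of some density $a$. Antipodal points produce independent samples, so $q(s)(1-q(s))\le\mathbb E\min\{a,1-a\}$. Outside points adjacent to the subset satisfy $-s-L\le F<-s$. Averaging Harper's bound gives (17).

We may assume that the encoder is deterministic, by choosing for each tuple a word that is no worse than the average. Take the scores from Lemma 2(b), and let $q_m(s)=\Pr[F_{\min}\ge-s\,|\,M=m]$. At $\gamma=\log(2K/\delta)$, the mean of $q_m(\gamma)$ is at least $1-\epsilon-2\delta$. Therefore
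$$\mathcal G=\{m:q_m(\gamma)\ge1-\epsilon-3\delta\}$$
contains at least a fraction $\delta$ of the tuples.

For $q\in[1-\epsilon-3\delta,\,1-\epsilon+2\delta]$ we have $q(1-q)\ge\epsilon(1-\epsilon)/4$. After $O(\delta\sqrt n)$ applications of (17) with $L=4\mathsf L$, we get $q_m(s)\ge1-\epsilon+2\delta$ for all $m\in\mathcal G$, where $s=\gamma+O(\mathsf L\delta\sqrt n)$. Apply Lemma 3(b) with $N=\lceil\delta^{-2}\rceil$ and $t=s+\log(NK/\delta)$. ∎

Message sets can be reduced without increasing the error, by restricting them at random. Successive back-offs therefore add.

For part 1 of Theorem 3, use Theorem 1 with $\delta=n^{-1/8}$, followed by Lemma 4.

For part 2, use Theorem 2 with $\delta=n^{-1/2}$, followed by Lemma 4. If both channels have private noise, one application suffices and $\xi=O(1)$. Otherwise pass from $W$ to the channel with private noise and from there to $V$, with $\xi=O(\log n)$.

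For part 3, both $\mathsf L$ and $\xi=1/\alpha$ are constants. Divide the segment from $W$ to $V$ into $N_0$ equal pieces. All intermediate channels are $\alpha$-positive, and consecutive ones have discrepancy $\theta/N_0$. On each piece, Theorem 2 costs $O(\log n)$ nats and adds at most
$$\delta'=3n^{-1/2}+\frac{C_K\theta}{\alpha N_0}$$
to the error. Choose $N_0=N_0(K,\alpha,\epsilon)$ so that Lemma 4 applies to $\delta'$ for large $n$. It restores the error $\epsilon$ at a cost of $O(\theta\sqrt n+\log n)$ per piece. ∎

### F. Proof of Theorem 4

Label two receivers whose pairwise marginals differ as $1$ and $2$. Give all other receivers a single message value. Put $\Delta_x=W_{12}(\cdot|x)-V_{12}(\cdot|x)$, a signed measure with zero marginals.

We use a finite input set $\mathcal X_0$. It is $\mathcal X$ in the finite case, and $\{0,a\}$ with $0<a\le\sqrt{\mathsf P}$ in the Gaussian case. In both cases $|\mathcal X_0|\ge2$, and the marginals are connected on $\mathcal X_0$. Write $pw_k=\sum_xp(x)w_k(\cdot|x)$.

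A *test* is a strictly positive distribution $P$ with rational entries on $\mathcal U\times\mathcal X_0$, where $\mathcal U$ is finite. With $p_u=P_{X|U=u}$ and $\bar p=P_X$, define
$$\imath_1=\log\frac{p_uw_1(y_1)}{\bar pw_1(y_1)},\qquad\imath_2=\log\frac{w_2(y_2|x)}{p_uw_2(y_2)},\qquad\Gamma(P)=\sum_{u,x}P(u,x)\int\imath_1\imath_2\,d\Delta_x.$$
We first find a test with $\Gamma(P)\ne0$. We then build a feasible set in which $(\imath_1,\imath_2)$ governs the error of every code of the relevant size.

#### 1) A separating test

**Lemma 5.** *After possibly exchanging the two receivers, some test has $\Gamma(P)\ne0$.*

*Proof:* Suppose not. By continuity, $\Gamma$ vanishes for all strictly positive $P$. For $p,q$ in the open simplex and bounded $\phi$, put
$$R_\phi(p)=\sum_xp(x)\int\phi(y_1)\log\frac{w_2(y_2|x)}{pw_2(y_2)}\,d\Delta_x,\qquad A(p,q)=R_{\log(pw_1/qw_1)}(p).$$
Then $\Gamma(P)=\sum_uP(u)A(p_u,\bar p)$.

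Let $p''$ be a convex combination of $p$ and $p'$. Write $q=\zeta p''+(1-\zeta)q''$, with $\zeta>0$ small and $q''$ in the open simplex. Compare this decomposition of $q$ with the one in which $p''$ is split into $p$ and $p'$. Both have $\Gamma=0$, so $A(\cdot,q)$ is affine.

Subtracting $A(\cdot,q)$ from $A(\cdot,q')$ shows that
$$R_\phi\text{ is affine whenever }\phi=\log(qw_1/q'w_1).\tag{18}$$
Also, $R_\phi=0$ for constant $\phi$.

*Finite case.* We need an elementary fact. Let $\ell_y$ be nonzero, pairwise non-proportional linear forms with nonnegative coefficients, and let $c_y$ be affine functions. If $\sum_yc_y\log\ell_y$ is affine on the open orthant, then every $c_y$ is zero.

Indeed, given $p$, choose a positive $p'$ for which the numbers $s_y=-\ell_y(p)/\ell_y(p')$ are distinct. On the line $p+sp'$, write $c_y=a_y+b_y(s-s_y)$. Differentiating twice gives
$$\sum_y\Big(\frac{b_y}{s-s_y}-\frac{a_y}{(s-s_y)^2}\Big)=0.$$
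Uniqueness of partial fractions forces $a_y=b_y=0$, and so $c_y(p)=0$.

Suppose that a vector $(c_y)$ is orthogonal to the constants and to all $\phi$ in (18). Then $\sum_yc_y\log qw_1(y)$ is constant on the orthant, so the vector is zero. Hence $R_\phi$ is affine for every $\phi$.

Take $\phi$ to be the indicator of $y_1$. Then
$$\sum_{y_2}\Big(\sum_xp(x)\Delta_x(y_1,y_2)\Big)\log pw_2(y_2)$$
is affine on the simplex. It is homogeneous of degree one because $\Delta_x$ has zero marginals, so it is linear on the orthant. The fact above gives $\Delta_x=0$ for all $x$, a contradiction.

*Gaussian case.* The functions in (18) include $\log(1+s\,\vartheta(y_1))$ for $|s|<1$, where
$$\vartheta=\frac{w_1(\cdot|a)-w_1(\cdot|0)}{w_1(\cdot|a)+w_1(\cdot|0)}$$
is bounded and strictly increasing. Each affine relation for $R_\phi$ says that a certain finite signed measure annihilates $\phi$. Expansion in $s$ shows that this measure annihilates all powers of $\vartheta$, so it is zero. Thus $R_\phi$ is affine for every bounded $\phi$.

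Let $\Delta$ be the difference of the two laws of $(Z_1,Z_2)$. Put $v=a\sqrt{h_2}$, $b=\sqrt{h_1/h_2}$ and $r(y)=e^{vy-v^2/2}$. For $p=(1-s,s)$,
$$R_\phi(p)=-(1-s)\int\phi(z_1)\log\big(1-s+sr(z_2)\big)\,d\Delta+s\int\phi(z_1+bv)\log\frac{r(z_2+v)}{1-s+sr(z_2+v)}\,d\Delta.$$
Both logarithms are dominated by the corresponding $|\log r|$. Hence $R_\phi$ tends to zero at $s=0$ and $s=1$. Being affine, it vanishes identically.

Divide by $s$ and let $s\to0$, using $|\log(1-s+sr)|\le s(2+r)$ for $s\le1/2$. This gives
$$\int\phi(z_1)e^{vz_2-v^2/2}\,d\Delta=v\int\phi(z_1+bv)\,z_2\,d\Delta.$$
Take $\phi(z)=e^{\mathrm i\omega_1z}$. Both sides are entire in $v$ and agree on an interval, so we may put $v=\mathrm i\omega_2$. Repeating the argument with the receivers exchanged, we find that the Fourier transform of $\Delta$ satisfies
$$\hat\Delta(\omega_1,\omega_2)=c_1(\omega_1)\,\omega_2\,e^{-\omega_2^2/2-b\omega_1\omega_2}=c_2(\omega_2)\,\omega_1\,e^{-\omega_1^2/2-\omega_1\omega_2/b}$$
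for some functions $c_1,c_2$.

Since $\Delta\ne0$, there is an open rectangle on which $\hat\Delta\ne0$. There, $e^{(1/b-b)\omega_1\omega_2}$ is a product of a function of $\omega_1$ and a function of $\omega_2$, which forces $b=1$. The two expressions then give
$$\hat\Delta=c\,\omega_1\omega_2\,e^{-(\omega_1+\omega_2)^2/2}.$$
A finite measure has a bounded Fourier transform, so $c=0$. This is again a contradiction. ∎

#### 2) The feasible set

Fix a test with $\Gamma(P)\ne0$. Let $\sigma_k^2=\mathbb E\,\mathrm{Var}[\imath_k|U,X]$. Define $\rho_W$ by $\rho_W\sigma_1\sigma_2=\mathbb E\,\mathrm{Cov}_W[\imath_1,\imath_2|U,X]$, and define $\rho_V$ likewise. The two covariances differ by $\Gamma(P)$, so $\sigma_1,\sigma_2>0$. By symmetry, assume $\rho_W>\rho_V$.

Positivity of the variances implies that $I_1=I(U;Y_1)$ and $I_2=I(X;Y_2|U)$ are positive. Connectedness of $W_2$ gives $I_2<H(X|U)$.

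Let $\Psi_\rho(z)$ be the probability that two standard jointly normal variables with correlation $\rho$ both exceed $-z$. For $|\rho|<1$, the derivative $\partial_\rho\Psi_\rho(z)$ is their joint density at $(z,z)$ [21]. Hence the solution $z(\rho)$ of $\Psi_\rho(z)=1-\epsilon$ is strictly decreasing on $[-1,1]$. Put
$$g=z(\rho_V)-z(\rho_W)>0,\qquad z=z(\rho_W)+g/2.$$

Choose $\kappa$ with $(\kappa-1)I_2>1+\log(|\mathcal U||\mathcal X_0|)$. Let $\ell$ be the largest integer at most $n/\kappa$ for which $P$ is a type. The blocklengths are $n_1=\ell$ and $n_2=n$.

For $u\in\mathcal U^\ell$ of type $P_U$, let $\mathcal T(u)$ be the set of $x\in\mathcal X_0^\ell$ for which $(u,x)$ has type $P$. Put
$$N_1=\big\lceil e^{\ell I_1-z\sigma_1\sqrt\ell}\big\rceil,\qquad N_2=|\mathcal T(u)|,\qquad B=\big\lceil N_2\,e^{-\ell I_2+z\sigma_2\sqrt\ell}\big\rceil.$$
All three grow exponentially. Let $\Pi=(\ell+1)^{|\mathcal U||\mathcal X_0|}$. The uniform law on the type class of $P_U$, or on $\mathcal T(u)$, is at most $\Pi$ times the corresponding product law [17].

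Draw $u_1,\dots,u_{N_1}$ independently and uniformly from the type class of $P_U$. Draw independent uniform labels $h(j,x)\in[B]$. By the choice of $\kappa$ and the channel coding theorem, there are words $c(j,h)\in\mathcal X_0^{n-\ell}$ from which receiver 2 recovers $(j,h)$ with vanishing maximal error. Define
$$\mathcal F=\big\{[x,\,c(j,h(j,x))]:\ j\in[N_1],\ x\in\mathcal T(u_j)\big\}.$$
This set is admissible, and for large $n$ each of its words determines $(j,x)$.

Let $S_k$ be the sum of $\imath_k$ over the first $\ell$ symbols, evaluated at $(u_j,x)$ and the output of receiver $k$. On a given channel, the law of $(S_1,S_2)$ is the same for every transmitted word of $\mathcal F$. By the central limit theorem, the variables $(S_k-\ell I_k)/(\sigma_k\sqrt\ell)$ converge jointly to a standard normal pair with correlation $\rho_W$ or $\rho_V$.

#### 3) Achievability on $W$

Let message 1 select $j$, and let message 2 select $x\in\mathcal T(u_j)$.

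Receiver 1 looks for the unique $j$ with $S_1\ge\log N_1+\ell^{1/4}$. Receiver 2 first recovers $(j,h)$. It then looks for the unique $x\in\mathcal T(u_j)$ with label $h$ and $S_2\ge\log(N_2/B)+\ell^{1/4}$.

For a fixed output, the mean of $e^{S_1}$ over a wrong $u_j$ is at most $\Pi$, and $\sum_{x\in\mathcal T(u_j)}e^{S_2}\le\Pi N_2$. By Markov's inequality, each receiver finds a wrong candidate with probability at most $\Pi e^{-\ell^{1/4}}$.

The mean success probability is thus at least $\Psi_{\rho_W}(z)-o(1)$, which exceeds $1-\epsilon$ for large $n$. Fix a realization of $\mathcal F$ for which the sizes $(N_1,N_2)$ are achieved on $W$ with error at most $\epsilon$.

#### 4) Converse on $V$

Let $\bar Q=(\bar pW_1)^\ell$. Let $Q^{(j)}$ be the law of $Y_1^\ell$ when $X^\ell\sim P_{X|U}^\ell(\cdot|u_j)$. We need the following case of the hypercontractivity theorem of [18], and we include a proof that covers continuous outputs.

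**Lemma 6.** *There is $c_*\in(0,1)$, depending only on $P$ and $W_1$, such that every measurable $D$ satisfies*
$$\sum_{x\in\mathcal T(u_j)}W_1^\ell(D|x)^2\le\Pi N_2\,Q^{(j)}(D)^{1+c_*}.$$

*Proof:* Let $X\sim p_u$ and $T\phi=\mathbb E[\phi(X)|Y_1]$. Equality in $\|T\phi\|_2\le\|\phi\|_2$ forces $\phi$ to be constant, by connectedness. By compactness, $\|T\phi\|_2\le\varrho\|\phi\|_2$ for some $\varrho<1$ and all centered $\phi$. Since $\mathcal X_0$ is finite, for $q>2$ close to $2$ all centered $\phi$ satisfy
$$\|T\phi\|_q\le\|T\phi\|_2^{2/q}\|\phi\|_\infty^{1-2/q}\le(q-1)^{-1/2}\|\phi\|_2.$$

For a constant $b$ and a centered $Z$, we have $\|b+Z\|_q^2\le b^2+(q-1)\|Z\|_q^2$. Indeed, the derivative of $s\mapsto\|b+sZ\|_q^2$ vanishes at zero, and by Hölder's inequality its second derivative is at most $2(q-1)\|Z\|_q^2$.

Thus $T$ is a contraction from $L^2$ to $L^q$, and one $q$ works for all $u$. By Minkowski's inequality, the same holds for tensor products. Duality gives $\mathbb E[W_1^\ell(D|X^\ell)^2]\le Q^{(j)}(D)^{2-2/q}$. Take $c_*=1-2/q$ and use the type class bound. ∎

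Now consider any code on $V$ with words in $\mathcal F$ and $\mathsf M_k\ge N_ke^{-t}$, where
$$t=\frac{c_*\,g\min\{\sigma_1,\sigma_2\}}{48}\sqrt\ell,\qquad\gamma=\frac{4t}{c_*}.$$
We may assume that its encoder is deterministic. Let $J$ be the index $j$ of the transmitted word, and let $\mathcal E$ be the event that both receivers are correct. Let $D_a$ and $D_b'$ be the decoding sets of receivers 1 and 2. Define
$$\mathcal L(j)=\{a:Q^{(j)}(D_a)>e^{-\gamma}\},\qquad\text{so that }|\mathcal L(j)|\le e^\gamma.$$

Call $(a,j,x)$ *used* if some message pair $(a,b)$ is encoded by the word of $(j,x)$. There are at most $\mathsf M_1\mathsf M_2$ used triples. For a fixed word, the events $\hat M_2=b$ are disjoint. Hence, for any sets $E_{a,j}$,
$$\Pr[\mathcal E,\ Y_1^\ell\in E_{M_1,J}]\le\frac1{\mathsf M_1\mathsf M_2}\sum_{(a,j,x)\text{ used}}W_1^\ell(D_a\cap E_{a,j}|x).\tag{19}$$

*The index $J$ nearly determines message 1.* By (19), Cauchy–Schwarz and Lemma 6,
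$$\Pr[\mathcal E,\ M_1\notin\mathcal L(J)]^2\le\frac{\Pi N_2}{\mathsf M_1\mathsf M_2}\sum_j\sum_{a\notin\mathcal L(j)}Q^{(j)}(D_a)^{1+c_*}\le\Pi e^{2t-c_*\gamma}.\tag{20}$$

*Receiver 1 needs a large $S_1$.* At most a fraction $e^{-\gamma}$ of the values $a$ have $\bar Q(D_a)>e^\gamma/\mathsf M_1$. On the set $E_j=\{S_1<\log N_1-3\gamma\}$, we have $dQ^{(j)}/d\bar Q\le N_1e^{-3\gamma}$. For the remaining $a$, the type class bound gives
$$\sum_{x\in\mathcal T(u_j)}W_1^\ell(D_a\cap E_j|x)\le\Pi N_2\,Q^{(j)}(D_a\cap E_j)\le\Pi N_2\,e^{t-2\gamma}.$$
There are at most $N_1e^\gamma$ pairs $(j,a)$ with $a\in\mathcal L(j)$. Therefore (19) yields
$$\Pr[\mathcal E,\ M_1\in\mathcal L(J),\ S_1<\log N_1-3\gamma]\le e^{-\gamma}+\Pi e^{3t-\gamma}.\tag{21}$$

*Receiver 2 needs a large $S_2$.* Let $Q^{(j,h)}$ be the law of $Y_2^n$ when the first $\ell$ inputs follow $P_{X|U}^\ell(\cdot|u_j)$ and the rest are $c(j,h)$. Suppose that $(a,b)$ is sent with index $j$ and label $h$. Then receiver 2 is correct and $S_2<\log(N_2/B)-2\gamma$ with probability at most
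$$(N_2/B)\,e^{-2\gamma}\,Q^{(j,h)}(D_b').$$
Summing over all $j$, $h$, $a\in\mathcal L(j)$ and $b$ gives
$$\Pr[\mathcal E,\ M_1\in\mathcal L(J),\ S_2<\log(N_2/B)-2\gamma]\le\frac{N_1Be^\gamma}{\mathsf M_1\mathsf M_2}\cdot\frac{N_2}{B}e^{-2\gamma}\le e^{2t-\gamma}.\tag{22}$$

The right sides of (20)–(22) tend to zero. Since $3\gamma=(g/4)\min\{\sigma_1,\sigma_2\}\sqrt\ell$, we conclude that
$$\Pr[\mathcal E]\le\Psi_{\rho_V}(z+g/4)+o(1).$$
As $z+g/4<z(\rho_V)$, this is below $1-\epsilon$ for large $n$. Therefore
$$\liminf_{n\to\infty}\frac{\mathsf d_n(W,V)}{\sqrt n}\ge\frac{c_*\min\{\sigma_1,\sigma_2\}}{48\sqrt\kappa}\,\big|z(\rho_V)-z(\rho_W)\big|>0.\tag{23}$$

#### 5) The bound for positive channels

Choose the pair of receivers that attains $\theta$. The arrays $(\Delta_x)$ with zero marginals form a finite-dimensional space, on which each $\Gamma(P)$ is a linear functional. The finite case of Lemma 5 used no other property of $\Delta$ and no exchange of receivers. These functionals therefore separate points.

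It follows that a finite list of tests, depending only on the marginals, satisfies $\max_P|\Gamma(P)|\ge c'\theta$ for some $c'>0$. The maximizing test has $\sigma_1\sigma_2>0$, and $|\rho_W-\rho_V|=|\Gamma(P)|/(\sigma_1\sigma_2)$.

Both channels have $\alpha$-private noise, so $|\rho_W|$ and $|\rho_V|$ are at most $\sqrt{1-\alpha}$. On this compact interval, $z'(\rho)=-\partial_\rho\Psi/\partial_z\Psi$ is continuous and negative. Hence (23) is at least $c\,\theta$. ∎
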